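# Minimum-Buffered Routing of Large Nets: Below the Factor-2 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-buffered routing problem (MBRP) asks for a rectilinear routing with as few stages as possible, each of load at most $C_U$. For a non-inverting buffer of small input capacitance $C_b$, a factor slightly above 2 is known, and every factor below 2 is NP-hard. That hardness result only separates one stage from two. We ask what holds for nets that need many buffers. Assuming that no sink or buffer input capacitance exceeds $C_U/3$, we prove the following.

- For a non-inverting buffer type, there is an algorithm with asymptotic factor $(1+\varepsilon)(C_U-C_b)/(\frac{8}{15}C_U-C_b)$. For small $\varepsilon$, this is below 2 whenever $C_U/C_b>15$, and it approaches $15/8$ as $C_b/C_U\to0$.
- An asymptotic factor of $3/2-\varepsilon$ is NP-hard when $C_b/C_U$ is small enough, for inverting and non-inverting buffers.
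- Consider nets that need at least $\lambda\ge1$ stages per unit of die area, where the unit of length is the longest wire one buffer can drive. If input capacitances are also at most $C_U/\sqrt\lambda$, the best polynomial-time factor for either buffer type is $1+\Theta(1/\sqrt\lambda)$, unless P=NP.

## I. Introduction

Scan-enable and similar nets can have tens of thousands of sinks, and they must be buffered so that no gate is overloaded. Alpert, Kahng, Liu, Măndoiu and Zelikovsky [1] modeled this task as MBRP. They showed that greedy buffering of a short Steiner tree gives a factor of about 2, and that any smaller factor is NP-hard. This seems to settle the non-inverting case, but three observations suggest otherwise:

- The hardness proof distinguishes nets that need no buffer from nets that need some. It does not exclude an algorithm that is always within one buffer of the optimum.
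- The nets of interest need many buffers, over a thousand in one test case of [1].
- The algorithm loses its factor 2 on half-loaded buffers, and that part of its analysis does not use the geometry of the plane.

We therefore study the following question.

**Large-Net Question:** How well can MBRP be approximated when the optimum is so large that a constant number of extra buffers does not matter?

### A. Previous Work

The related work falls into three groups.

**Buffering under a load bound.** A given tree can be buffered optimally in linear time [12], [1]. The algorithm of [1] extends the greedy tree partitioning of Kundu and Misra [9]. When the routing is free, [1] obtains the factor $(1+\varepsilon)(C_U-C_b)/(\frac12C_U-C_b)$ for non-inverting buffers, and twice that for inverters. We know of no better published guarantee, even an asymptotic one. The Cut&Connect heuristic of [1] fills a buffer by reconnecting a subtree to it, but comes with no improved bound. *Our bridges are moves of this kind. We show that a good one exists whenever greedy buffering does badly.*

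**Covering by bounded trees.** In general metrics, constant factors are known for bounded tree cover [8] and for sink clustering [10], [11]. The algorithms of [10] and [11] also split trees into parts that are half full on average. *We exceed one half by using the rectilinear plane.*

**Geometric partitioning.** Few [3], Karp [7], and Haimovich and Rinnooy Kan [5] cut the plane into strips or cells whose boundaries are cheap on dense inputs. Our algorithm for dense nets follows this idea. *We also show that the order of its error is optimal for MBRP.* Our hard instances adapt the chain of crosses that is extremal for Hwang's Steiner ratio theorem [6].

### B. Our Contributions

All results assume input capacitances of at most $C_U/3$.

- Any routing tree of capacitance $W$ can be rerouted and buffered with at most $W/(\frac8{15}C_U-C_b)$ non-inverting buffers (Theorem 1). This gives the improved asymptotic factor (Theorem 4).
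- For small $C_b/C_U$, an asymptotic factor of $3/2-\varepsilon$ is NP-hard (Theorem 2). So MBRP has no asymptotic approximation scheme unless P=NP.
- For nets of density $\lambda$ with input capacitances at most $C_U/\sqrt\lambda$, we give upper and lower bounds of the form $1+\Theta(1/\sqrt\lambda)$, for both buffer types (Theorems 3 and 5).

We do not determine the exact asymptotic factor for nets of unrestricted density.

### C. Organization of the Paper

Section II fixes the notation. Section III shows how to buffer a routed net with the help of bridges. Section IV contains the hardness results and the approximation algorithms, and Section V lists open problems.

## II. Problem Formulation

We use the model of [1]. A *net* consists of a source and a set of sinks in the rectilinear plane. A *routing tree* is rooted at the source and has the sinks as leaves. Edges may have length zero, and wires may cross or overlap without being connected.

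Buffers may be placed anywhere on the edges. They cut the tree into *stages*, one driven by each buffer and one by the source. The *load* of a stage is its wire capacitance plus the input capacitances of the sinks and buffers it drives.

**Minimum-Buffered Routing Problem (MBRP).** Find a buffered routing tree with the fewest stages in which every load is at most $C_U$. If the buffer type is inverting, each sink has a polarity. Two sinks must then have the same polarity exactly when their source paths contain the same number of buffers modulo 2.

### Normalization

We choose units in which $C_U=1$ and a wire of length 1 has capacitance 1. We write:

- $\beta$ = input capacitance of the buffer, that is, $C_b/C_U$;
- $\gamma$ = an upper bound on $\beta$ and on all sink capacitances, with $\gamma\le1/3$ throughout;
- $c(X)$ = total wire and leaf capacitance of a tree $X$;
- $OPT$ = minimum number of stages;
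- $D$ = least number $\ge1$ such that the terminals fit in an axis-parallel $D\times D$ square, the *die*.

A net is *$\lambda$-dense* if $OPT\ge\lambda D^2$.

### Approximation Guarantees

An algorithm has *asymptotic factor* $f$ if it always uses at most $f\cdot OPT+O(1)$ stages. Since the output lists its buffers, polynomial time means polynomial in the input size and $OPT$.

We use two known results. Deciding whether a point set has a rectilinear Steiner tree of length at most $K$ is NP-complete [4]. For every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate rectilinear Steiner tree can be found in polynomial time [2].

## III. Buffering Routed Nets with Bridges

In this section the buffer type is non-inverting. Greedy buffering does badly only when several subtrees of capacitance about $1/2$ hang close together. Among five such subtrees, two must point in roughly the same direction. A short new wire, the *bridge*, then lets one buffer drive the outer parts of both.

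Set
$$\delta=\tfrac1{30},\qquad \theta=\tfrac12+\delta=\tfrac8{15}.$$

The algorithm maintains a *working tree*, the part of the net that is still unbuffered. Its leaves are sinks, inputs of finished buffers, or dead ends of capacitance 0. Thus every leaf has capacitance at most $1/3$. Using zero-length edges, we keep the tree binary and give the source one child.

A *branch* is the part of the working tree below a point of an edge. This point, which may be either end of the edge, is the *top* of the branch. At a vertex with two children, called a *junction*, two child branches unite into one branch.

The algorithm scans the working tree bottom-up and places *trial buffers* by the greedy rule of [1]. For each branch $X$ it records three numbers:

- $n_X$, the number of stages in $X$, including the unfinished top stage;
- $\rho_X$, the load of the top stage;
- $g_X=c(X)+(n_X-1)\beta$, the total load of these stages.

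They are computed as follows.

- *Leaf:* $n=1$, and $\rho=g$ is the capacitance of the leaf.
- *Moving up an edge by $\ell$:* both $\rho$ and $g$ increase by $\ell$.
- *Plain junction*, with children $Y,Z$ and $\rho_Y+\rho_Z\le1$: here $n=n_Y+n_Z-1$, $\rho=\rho_Y+\rho_Z$ and $g=g_Y+g_Z$.
- *Cut junction*, with $\rho_Y+\rho_Z>1$: a trial buffer goes on top of a child with the larger $\rho$. Here $n=n_Y+n_Z$, $\rho=\min\{\rho_Y,\rho_Z\}+\beta$ and $g=g_Y+g_Z+\beta$.

A branch is *ripe* if $g\ge\theta n$. The scan stops at the first branch that is ripe or has $n\ge5$. Branches passed before the scan stops are called *lean*. A lean branch therefore satisfies
$$n\le4\quad\text{and}\quad g<n/2+n\delta. \tag{1}$$

> **Input:** Routing tree $T$ for a net with $\gamma\le1/3$
>
> **Output:** Buffered routing tree for the same net, with all loads at most 1
>
> 1. Discard all trial buffers and scan the working tree, which is initially $T$.
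> 2. If the scan stops at a ripe branch, make its trial buffers permanent and add a buffer at its top. Replace the branch by the input of that buffer, and go to Step 1.
> 3. If the scan stops at a branch that is not ripe, build a bridged stage by Lemmas 3 and 4. Replace its two branches by the input of its buffer, and go to Step 1.
> 4. If the whole working tree is lean, make its trial buffers permanent, prune dead ends, and return the result.

*Fig. 1. The Bridged Buffering algorithm.*

**Theorem 1:** Let $\gamma\le1/3$. The algorithm in Fig. 1 returns a feasible routing with at most $c(T)/(\frac8{15}-\beta)$ non-inverting buffers. Its running time is polynomial in the size of $T$ and the number of buffers.

The proof uses four lemmas.

**Lemma 1:** Let $X$ be a lean branch or the branch at which the scan stops.

(a) $g_X\ge(n_X-1)/2+\rho_X$. If $X$ is lean, then $\rho_X<\frac12+n_X\delta\le\frac{19}{30}$.

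(b) Every stage of $X$ has load at most 1.

(c) If $n_X\ge2$, then $g_X>n_X/2$.

(d) If $X$ is formed at a plain junction whose children both have $n\ge2$, then $X$ is ripe.

*Proof:* A trial buffer drives the larger of two loads whose sum exceeds 1, so its load exceeds $1/2$. Together with (1), this gives (a).

By (a), each trial buffer has load below $19/30$. The top stage has load at most 1 at a plain junction, and below $19/30+1/3<1$ at a cut junction. If the scan stops while moving up an edge, the top load is at most $19/30$ by continuity. This proves (b).

We prove (c) and (d) together by induction. At a cut junction, (a) gives $g_X\ge(n_X-2)/2+\rho_Y+\rho_Z>n_X/2$. Moving up an edge, or absorbing a child with $n=1$ at a plain junction, keeps $n$ and does not decrease $g$. In the situation of (d), induction gives $g_X>(n_X+1)/2$. This is at least $\theta n_X$ because $n_X\le7$. ∎

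To every lean branch $X$, and to a stopping branch that is not ripe, we assign $n_X$ disjoint branches called its *arms*.

- If $n_X=1$, the only arm is $X$ itself.
- At a cut junction, the arms are those of the two children.
- In all other cases, the arms are inherited from the branch below that has $n\ge2$. This branch is unique by Lemma 1(d).

If $n_X\ge2$, each arm $A$ is a lean branch without trial buffers that is a child at a cut junction. Applying (1) to $A$ and Lemma 1(a) to its sibling gives
$$\tfrac{11}{30}<c(A)<\tfrac{16}{30}. \tag{2}$$

The *reach* $d_X(A)$ is $c(A)$ plus the length of the tree path from the top of $A$ to the top of $X$.

**Lemma 2:** Let $X$ be lean.

(a) Some arm $A$ has $d_X(A)\le\rho_X$.

(b) Every arm has $d_X(A)+\rho_X\le2g_X-n_X+1$.

(c) Every arm has $d_X(A)\le g_X-(n_X-1)(\frac12-\delta)$, and hence $d_X(A)<\frac12+(2n_X-1)\delta$.

*Proof:* The second inequality in (c) follows from the first and (1). We prove the rest by induction.

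If $n_X=1$, then $d_X(A)=\rho_X=g_X$ and all claims hold. Let $n_X\ge2$. Moving up an edge increases $d$, $\rho$ and $g$ by the same amount. A plain junction increases $\rho$ and $g$ by the same amount and leaves $d$ and $n$ unchanged. Both steps preserve the claims.

Now consider a cut junction. Claim (a) is inherited from a child with the smaller $\rho$. For (b) and (c), let $Y$ be the child containing $A$ and let $Z$ be the other child. Since $1-\rho_Y<\rho_Z$, claim (b) for $Y$ gives
$$d_X(A)=d_Y(A)<2g_Y-n_Y+\rho_Z .$$
We have $\rho_X\le\rho_Z+\beta$, and Lemma 1(a) gives $2\rho_Z\le2g_Z-n_Z+1$. Therefore
$$d_X(A)+\rho_X<2g_Y+2g_Z-n_X+1+\beta,$$
which implies (b). Also $g_Y-n_Y<-n_Y/2+n_Y\delta$ by (1), so
$$d_X(A)<g_Y+g_Z-\frac{n_X-1}{2}+n_Y\delta .$$
This implies (c), since $n_Y\le n_X-1$. ∎

The *span* of two arms $A,A'$ is $c(A)+c(A')$ plus the length of the tree path between their tops.

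**Lemma 3:** If the scan stops at a branch that is not ripe, that branch has five arms whose pairwise spans are at most $4/3$.

*Proof:* Any two arms $A,A'$ first meet at a cut junction with lean children $Y,Z$. By Lemma 2(c), their span is
$$d_Y(A)+d_Z(A')<1+(2n_Y+2n_Z-2)\delta .$$
If $n_Y+n_Z\le6$, this is at most $1+10\delta=4/3$. In particular, the bound holds for any two arms of one lean branch.

By Lemma 1(d), the scan has stopped at a cut junction. Let $Y,Z$ now be its children, so that $5\le n_Y+n_Z\le8$. If $n_Y+n_Z\le6$, any five arms will do.

Otherwise name the children so that $n_Y=4$, and so that $\rho_Y\ge\rho_Z$ if also $n_Z=4$. Take the four arms of $Y$ and an arm $A'$ of $Z$ with $d_Z(A')\le\rho_Z$. Let $A$ be any arm of $Y$.

- If $n_Z=3$, Lemmas 2(c) and 1(a) bound the span of $A$ and $A'$ by $(\frac12+7\delta)+(\frac12+3\delta)=4/3$.
- If $n_Z=4$, Lemma 2(b) bounds it by $d_Y(A)+\rho_Y\le2g_Y-3<1+8\delta$. ∎

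The next lemma is the only step that uses the plane.

**Lemma 4:** Suppose five disjoint branches satisfy (2) and have pairwise spans at most $4/3$. Then they contain two disjoint branches, of total capacitance at least $\theta$, that one new wire joins into a stage of load at most 1.

*Proof:* In each of the five branches $A$, descend from the top to a leaf, entering a heavier child at every junction. The branches met on the way form a chain. Going up the chain, the capacitance grows continuously along edges. At a junction it jumps by the capacitance of the side branch, and it at most doubles.

Let $Z$ be the lowest branch of the chain with $c(Z)\ge1/3$, and let $z$ be its top. If $c(Z)=1/3$, put $U=Z$. Otherwise $Z$ is formed at a junction, and we let $U$ be its child in the chain. In both cases $U$ has top $z$, and
$$\tfrac16\le c(U)\le\tfrac13 .$$
Let $\ell$ be the length of the path from $z$ to the top of $A$, and put $\sigma=c(A)-\frac13-\ell$. Then $\sigma$ equals $c(Z)-\frac13$ plus the capacitances of all side branches that join the chain above $Z$. In particular $\sigma\ge0$.

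*Choosing two branches.* Around the top of each $A$, take the rectilinear ball of radius $\frac23-c(A)>0$. The span bound implies that these five balls intersect pairwise. In the coordinates $(x+y,\,x-y)$, rectilinear distance is the maximum norm and the balls are axis-parallel squares. Hence they have a common point $o$. For each of the five branches,
$$\|z-o\|\le\ell+\tfrac23-c(A)=\tfrac13-\sigma .$$
In the new coordinates, two of the five points $z$ lie in the same closed quadrant around $o$. Denote their data by $A,Z,z,\sigma$ and $A',U',z',\sigma'$, with $\sigma\le\sigma'$. Because they share a quadrant,
$$\|z-z'\|\le\max\{\|z-o\|,\|z'-o\|\}\le\tfrac13-\sigma. \tag{3}$$

*Building the stage.* Let $Y$ be the lowest branch in the chain of $A$ that contains $Z$ and has $c(Y)\ge\theta-c(U')$. It exists because $\theta-c(U')\le\frac{11}{30}<c(A)$.

If $Y=Z$, then $c(Y)\le\frac13+\sigma$. Otherwise $c(Y)$ exceeds $\theta-c(U')$ by at most one jump, and hence by at most $\sigma$. In both cases,
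$$\theta\le c(Y)+c(U')\le\tfrac23+\sigma. \tag{4}$$
Put a buffer at the top of $Y$, detach $U'$, and connect it to $z$ by a shortest wire. By (3) and (4), the load of this buffer is at most 1. ∎

*Proof of Theorem 1:* All stages are feasible by Lemmas 1(b) and 4.

Step 2 creates $n_X$ buffers and reduces the capacitance of the working tree by $g_X-n_X\beta\ge n_X(\theta-\beta)$. Step 3 creates one buffer and reduces it by at least $\theta-\beta$. Step 4 creates $n-1\le3$ buffers. If $n\ge2$ there, Lemma 1(c) gives $g>n/2\ge(n-1)\theta$, so the remaining capacitance is at least $(n-1)(\theta-\beta)$.

Thus each buffer accounts for at least $\theta-\beta$ of $c(T)$. Every scan except the last creates a buffer, and each round takes polynomial time. ∎

## IV. Approximating MBRP for Large Nets

### A. Approximation Complexity for Large Nets

Both theorems below hold for inverting and for non-inverting buffers.

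**Theorem 2:** For every $\varepsilon>0$ and every sufficiently small fixed $\beta\ge0$, achieving asymptotic factor $3/2-\varepsilon$ is NP-hard. This holds even if all sink capacitances are 0.

**Theorem 3:** For every $\lambda\ge1$ and $0<\gamma\le1/3$, achieving asymptotic factor $1+1/(20\sqrt\lambda)$ is NP-hard on $\lambda$-dense nets with input capacitances at most $\gamma$.

One construction serves both. Its parameters are an integer $m$ and rationals $h,\eta>0$ with $6\eta\le h\le(1-\eta)/2$. Let $\beta\le\eta$, and put
$$w=\tfrac12-h-\tfrac\eta2\ge0,\qquad p=2h+6\eta .$$

Take a Steiner tree instance $(G,K)$. We may assume that $K>0$ and that $G$ has diameter at most $K$. Scale the instance so that $K=\eta$. The net has its source at the origin and two kinds of sinks.

- **Rows.** For $j=1,\dots,m$, row $j$ is the segment $[0,mp]\times\{2jp\}$. It carries sinks of capacitance 0 at spacing at most $\eta$, including sinks at $x=0,p,\dots,mp$.
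- **Groups.** The $m^2$ points $((i-\frac12)p,\,2jp)$, for $1\le i,j\le m$, are called *centers*. Each center has two *anchors*, at distance $h$ directly above and below it. Each anchor carries a nonempty *group* of sinks, of capacitance at most $\gamma$ each and $w$ in total. Each upper group also contains a translate of $G$, with capacitances 0, placed so that a lowest point of $G$ lies at the anchor.

Every group lies within distance $\eta$ of its anchor. Anchors of different centers are at least $p$ apart.

**Lemma 5:** If $G$ has a Steiner tree of length at most $\eta$, then $OPT\le(1+2h+12\eta)m^2+O(m)$.

*Proof:* One buffer at each center drives both of its groups, with load at most $2w+2h+\eta=1$.

Each row has length $mp$ and feeds $m$ of these buffers. Cut it from left to right into stages, reserving $\beta$ in each for the next buffer of the row. Every stage but the last takes at least $1-2\beta$ of the row's capacitance. Since $\beta\le\eta\le1/12$, a row needs at most
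$$\frac{m(p+\beta)}{1-2\beta}+1\le(2h+12\eta)m+1$$
stages. A wire along $x=0$ feeds all rows using $O(m)$ further stages. ∎

The assignment of sinks to stages in this proof does not depend on the answer to $(G,K)$. For inverting buffers, we give each sink the polarity that this assignment produces, so Lemma 5 remains true. The next lemma does not use polarities.

**Lemma 6:** If $G$ has no Steiner tree of length at most $\eta$, then

(a) $OPT\ge3m^2$ when $w=0$;

(b) $OPT\ge m^2(1+4h-3\eta)/(1+h)$ for every $w\ge0$.

*Proof:* We first show that *no stage contains two complete groups*. For groups of different centers, the load would be at least $2w+p>1$. For the two groups of one center, project all wire below the upper anchor vertically onto the horizontal line through that anchor. This removes length at least $2h$ and leaves a connected set containing the translate of $G$. So the wire is longer than $2h+\eta$, and the load exceeds $2w+2h+\eta=1$.

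(a) Here $2h=1-\eta$ and $p=1+5\eta$. Consider the following $2m^2$ sets of sinks: for each center, the union of its two groups, and each row sink at $x=p,\dots,mp$ on its own. Any two of these sets are at distance at least
$$\min\{p-2\eta,\ p/2+h-\eta\}>1,$$
so no stage meets two of them. Each set of the first kind meets at least two stages. This gives $3m^2$ stages in total.

(b) Take a solution with $N$ stages. Around each row, take the open horizontal strip of half-width $\eta$. Around each anchor, take the open ball of radius $h-\eta$. These regions are pairwise disjoint.

Each strip contains wire of length at least $mp$. To see this, consider a component of the part of the tree inside the strip, and suppose its row sinks range from abscissa $x_1$ to $x_2$. The component must reach the boundary of the strip, so its length is at least $x_2-x_1+\eta$. The intervals $[x_1,x_2+\eta]$ of these components cover $[0,mp]$.

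Say that a stage *visits* a group if it contains one of the group's sinks. Suppose a stage has sink capacitance $s$, has wire of length $\ell$ in the strips, and visits $v$ groups. Then
$$s+\ell+(h-2\eta)v\le1. \tag{5}$$
Indeed, if the stage lies within one ball, the left side is at most $w+h<1$. Otherwise the stage has wire of length at least $h-2\eta$ in the ball of each group it visits, and the left side is at most its load.

No stage contains two complete groups, so at most $N$ of the $2m^2$ groups are visited only once. Hence there are at least $4m^2-N$ visits. Summing (5) over all stages gives
$$N\ge2wm^2+pm^2+(h-2\eta)(4m^2-N).$$
Therefore $(1+h)N\ge(1+4h-3\eta)m^2$. ∎

*Proof of Theorem 2:* Take $h=(1-\eta)/2$, so that $w=0$. By Lemmas 5 and 6(a), it is NP-hard to distinguish $OPT\le(2+11\eta)m^2+O(m)$ from $OPT\ge3m^2$. Choose $\eta$ small in terms of $\varepsilon$. Then choose $m$ large enough to absorb the $O(m)$ term and the algorithm's additive constant. ∎

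*Proof of Theorem 3:* Take a rational $h$ between $0.09/\sqrt\lambda$ and $0.1/\sqrt\lambda$, and take $\beta\le\min\{\eta,\gamma\}$.

For large $m$ we have $D\le(2m+1)p\le7mh$. The sink capacitances alone give $OPT\ge2wm^2\ge\frac34m^2$. Hence $OPT\ge\lambda D^2$, whatever the answer to $(G,K)$.

As $\eta\to0$ and $m\to\infty$, the ratio of the bounds in Lemmas 6(b) and 5 tends to
$$\frac{1+4h}{(1+h)(1+2h)}=1+\frac{h(1-2h)}{(1+h)(1+2h)}\ge1+0.6h>1+\frac1{20\sqrt\lambda}.$$
It remains to choose $\eta$ small and $m$ large. ∎

**Remark.** The constant $8/15$ in Theorem 1 cannot be raised above $2/3$, regardless of running time. Take $w=\beta=0$ and $G=\{(\pm\eta/2,0),(0,\pm\eta/2)\}$, whose Steiner length is $2\eta$. The resulting net has a routing tree of capacitance $(2+O(\eta))m^2+O(m)$, but it needs $3m^2$ stages by Lemma 6(a).

### B. Approximating MBRP with a Non-Inverting Buffer Type

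**Theorem 4:** Let $\gamma\le1/3$ and let the buffer type be non-inverting. For every fixed $\varepsilon>0$, a feasible routing with at most
$$(1+\varepsilon)\,\frac{1-\beta}{8/15-\beta}\,OPT+3$$
stages can be found in polynomial time.

*Proof:* We may assume $\varepsilon\le1/5$. As observed in [1], deleting the buffers from an optimum solution leaves a routing tree of capacitance at most $OPT-(OPT-1)\beta$. So a $(1+\varepsilon)$-approximate Steiner tree $T$ satisfies
$$c(T)\le(1+\varepsilon)\big((1-\beta)OPT+\beta\big).$$
Apply Theorem 1 to $T$. Counting the source stage, the additive term is $1+(1+\varepsilon)\beta/(\theta-\beta)\le1+\frac65\cdot\frac53=3$. ∎

For small $\varepsilon$, the factor is below 2 whenever $\beta<1/15$. At $C_U/C_b=200$ it is about $1.883$, compared with $2.010$ in [1].

### C. Approximating MBRP for Dense Nets

On a dense net, we can afford to cut the Steiner tree along straight lines and reconnect each part along the cuts. The algorithm is given in Fig. 2. A *class* is the set of all sinks of one polarity. In the non-inverting case, all sinks form a single class.

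We use the fact that any $M\ge1$ points of the die can be connected by a tree of length $O(D\sqrt M)$ [3]. For example, take one vertical side of the die and $\lceil\sqrt M\rceil$ equally spaced horizontal lines, and join each point to the nearest line.

> **Input:** $\lambda$-dense net with $\gamma\le1/3$
>
> **Output:** Buffered routing tree with correct polarities and all loads at most 1
>
> 1. For each nonempty class:
>    - Find a $(1+1/\sqrt\lambda)$-approximate Steiner tree for its sinks.
>    - Slice it into stages by Lemma 7, and give each stage a buffer.
>    - Join these $M$ buffers to the source location by a *feeder tree* of length $O(D\sqrt M)$.
>    - Buffer the feeder tree by the algorithm in Fig. 1.
> 2. In the inverting case, replace each buffer inserted into a feeder tree by two inverters in series. Drive one feeder tree from the source through one inverter, and the other through two.

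*Fig. 2. The Sliced Buffering algorithm.*

**Theorem 5:** Let $\lambda\ge1$ be fixed and let $\gamma\le1/3$. On $\lambda$-dense nets, with either buffer type, the algorithm in Fig. 2 runs in polynomial time and uses at most $\big(1+O(\gamma+1/\sqrt\lambda)\big)OPT$ stages. The implied constant is absolute.

**Lemma 7:** Let a tree of capacitance $W$ span a set of sinks in the die. In polynomial time, these sinks can be distributed among at most $(1+3\gamma)W+O(D\sqrt W+D^2)$ trees in the die, each of capacitance at most 1.

*Proof:* Project the tree into the die, and join it to the boundary by a wire of length at most $D$. Regard the result as a connected union $T$ of horizontal and vertical segments.

Cut the die into $k=\lceil\sqrt W\rceil+\lceil12D\rceil$ horizontal strips of height $H=D/k\le1/12$. Assign each sink to one strip that contains it. Sweep each strip from left to right, accumulating the following *content*:

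- the top and bottom sides of the strip and the horizontal wire inside it, continuously;
- the vertical wire at each abscissa, as one lump of size at most $H$;
- the sinks, one at a time, as lumps of size at most $\gamma$.

The total content of all strips is at most $W+D+2kD$. Divide each sweep greedily into runs of content at most $1-2H$. Every run except the last in its strip has content at least $1-3H-\gamma$.

A run occupies a rectangle of height $H$, possibly of width zero. Take the boundary of this rectangle together with the part of $T$ inside it. This set is connected, because $T$ is connected and reaches the boundary of the die. It contains the sinks of the run. Its capacitance, with those sinks, is at most the content of the run plus $2H$, and so at most 1. A spanning tree of the set is the required tree.

Since $1/(1-x)\le1+3x$ for $0\le x\le2/3$, the number of runs is at most
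$$k+(1+3\gamma+9H)(W+D+2kD).$$
The claim follows from $HW\le D\sqrt W$ and $kD=O(D\sqrt W+D^2)$. ∎

*Proof of Theorem 5:* All loads are at most 1. In the inverting case, the source drives at most two inverter inputs. All paths through a feeder tree contain an even number of its inverters, so the polarities are correct.

Let $W^*$ be the sum, over the classes, of the least capacitance of a tree spanning the class. In an optimum solution, each stage contains sinks of at most one class. For each class, pick one sink from every stage that serves it, and connect the chosen sinks by a tree of length $O(D\sqrt{OPT})$. Together with those stages, this connects the class. Since $D\le\sqrt{OPT/\lambda}$, we get
$$W^*\le\big(1+O(1/\sqrt\lambda)\big)OPT .$$

The trees found in Step 1 satisfy a bound of the same form. By Lemma 7, the total number $M$ of sliced stages is then at most $\big(1+O(\gamma+1/\sqrt\lambda)\big)OPT$.

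The feeder trees have total capacitance $\beta M+O(D\sqrt M)$, which is $O(\gamma+1/\sqrt\lambda)\,OPT$. Theorem 1 uses at most five buffers per unit of capacitance, and Step 2 at most doubles this. The remaining $O(1)$ stages are absorbed because $1\le D^2\le OPT/\lambda$. ∎

Theorems 3 and 5 together give the following.

**Corollary 1:** Let $\lambda\ge1$ and $0<\gamma\le\min\{1/3,1/\sqrt\lambda\}$. Unless P=NP, the best polynomial-time factor on $\lambda$-dense nets with input capacitances at most $\gamma$ is $1+\Theta(1/\sqrt\lambda)$. This holds for inverting and for non-inverting buffers.

## V. Conclusions and Future Research

For input capacitances at most $C_U/3$ and non-inverting buffers with $C_U/C_b>15$, the factor-2 barrier does not apply to large nets. A smaller barrier remains: unless P=NP, the best asymptotic factor lies between $3/2$ and $15/8$ in the limit $C_b/C_U\to0$. On dense nets with small input capacitances, the unavoidable error is of order $1/\sqrt\lambda$, for inverters as well as buffers.

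We conjecture that $3/2$ is the true limit. This would follow if Theorem 1 held with $2/3$ in place of $8/15$, which is the most that the Remark in Section IV-A allows. Other open questions concern sinks heavier than $C_U/3$ and the exact asymptotic factor for inverters on sparse nets. We have not tested the algorithms experimentally, and a comparison with the heuristics of [1] would be useful.

## References

[1] C. J. Alpert, A. B. Kahng, B. Liu, I. I. Măndoiu and A. Z. Zelikovsky, "Minimum buffered routing with bounded capacitive load for slew rate and reliability control," *IEEE Trans. Computer-Aided Design*, vol. 22, 2003. Preliminary version in *Proc. ICCAD*, 2001.

[2] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[3] L. Few, "The shortest path and the shortest road through n points," *Mathematika*, vol. 2, 1955.

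[4] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, vol. 32, 1977.

[5] M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Math. Oper. Res.*, vol. 10, 1985.

[6] F. K. Hwang, "On Steiner minimal trees with rectilinear distance," *SIAM J. Appl. Math.*, vol. 30, 1976.

[7] R. M. Karp, "Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane," *Math. Oper. Res.*, vol. 2, 1977.

[8] M. R. Khani and M. R. Salavatipour, "Improved approximation algorithms for the min-max tree cover and bounded tree cover problems," *Algorithmica*, vol. 69, 2014.

[9] S. Kundu and J. Misra, "A linear tree partitioning algorithm," *SIAM J. Comput.*, vol. 6, 1977.

[10] J. Maßberg and J. Vygen, "Approximation algorithms for a facility location problem with service capacities," *ACM Trans. Algorithms*, vol. 4, 2008.

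[11] B. Rockel-Wolff, "A fast 3-approximation for the capacitated tree cover problem with edge loads," arXiv:2404.10638, 2024.

[12] G. E. Téllez and M. Sarrafzadeh, "Minimal buffer insertion in clock trees with skew and slew rate constraints," *IEEE Trans. Computer-Aided Design*, vol. 16, 1997.
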